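\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MMD}{\mathrm{MMD}}
\newcommand{\bw}{\mathbf{w}}

\title{One Scalar Bound:\\A Short Proof of MMD Approximation for Policy Embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The AutoQD algorithm compares policies through the mean random Fourier features of their occupancy measures. Its main theorem states that the distance between two such embeddings approximates the Maximum Mean Discrepancy (MMD) between the measures. We give a one-page proof that invokes no outside concentration inequality. It rests on a single scalar fact, which we prove in a few lines: the square root of an average of independent $[0,1]$-valued variables has Gaussian tails. Applying this fact across the features and then across the samples gives the theorem. The resulting bound is stronger than the original. Its constants are explicit, it does not depend on the state-action dimension, and it allows unbounded state spaces. The same argument covers the trajectory embeddings used in practice.
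\end{abstract}

\section{Introduction}
Quality-Diversity algorithms search for many good policies that behave differently from one another, so they need a way to measure differences in behavior. In AutoQD, \citet{autoqd} represent a policy by averaging $D$ random Fourier features over $n$ samples from its occupancy measure. Their Theorem~1 justifies this choice by bounding the probability that the distance between two representations is far from the MMD.

The original argument expands the \emph{squared} distance into kernel terms and compares it with the squared MMD through two auxiliary statistics. It uses Hoeffding's inequality, McDiarmid's inequality, and the uniform approximation theorem of \citet{rahimi}, which rests on a covering argument. It must then remove the squares, a step that fails as written when the MMD is small (Sec.~\ref{sec:related}).

We work with the distance itself. Once sampling noise is set aside, this distance is the square root of an average of $D$ independent bounded numbers. Such a square root concentrates equally well however small its mean is, as \citet{okamoto} showed for binomial variables. The same inequality controls each coordinate of the sampling noise, and convexity then controls its norm.

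This paper contributes:
(1) A dimension-free form of the MMD approximation theorem that implies the original (Theorem~\ref{thm:1}).
(2) A self-contained proof from one scalar lemma (Appendix~\ref{app:proof}).
(3) The guarantee for trajectory embeddings, with no further concentration argument (Appendix~\ref{app:traj}).

\section{Background}
\subsection{Policies and occupancy measures}
Consider a Markov decision process with discount factor $\gamma\in(0,1)$ whose state-action pairs are vectors in $\mathbb{R}^d$. If $X_t$ is the pair visited at time $t$ under a policy $\pi$, the \emph{occupancy measure} of $\pi$ is the probability measure
\begin{align}
\rho^\pi(B)=(1-\gamma)\sum_{t=0}^\infty\gamma^t\Pr[X_t\in B].
\label{eq:occupancy}
\end{align}

\subsection{Maximum mean discrepancy and random features}
Fix $\sigma>0$ and let $k(x,y)=\exp(-\|x-y\|^2/(2\sigma^2))$. All norms are Euclidean. The MMD between probability measures $\rho_1,\rho_2$ on $\mathbb{R}^d$ is the nonnegative number given by
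\begin{align}
\MMD^2(\rho_1,\rho_2)=\iint k(x,y)\,d(\rho_1-\rho_2)(x)\,d(\rho_1-\rho_2)(y).
\end{align}
Let $\bw\sim\mathcal{N}(0,\sigma^{-2}I)$ and $b\sim\mathcal{U}(0,2\pi)$ be independent. In the identity
\[
2\cos(\bw^Tx+b)\cos(\bw^Ty+b)=\cos\big(\bw^T(x-y)\big)+\cos\big(\bw^T(x+y)+2b\big),
\]
the first term on the right has mean $k(x,y)$, by the formula for the Gaussian characteristic function, and the second has mean zero. This is the representation of \citet{rahimi}. Integrating in $x$ and $y$ with Fubini's theorem gives
\begin{align}
\MMD^2(\rho_1,\rho_2)=2\,\E\left[\left(\int\cos(\bw^Tx+b)\,d(\rho_1-\rho_2)(x)\right)^2\right].
\label{eq:spectral}
\end{align}

\section{Method}
\subsection{Policy embeddings and their error}
Draw $D$ independent copies $(\bw_j,b_j)$ of $(\bw,b)$ and set
\begin{align}
\phi(x)=\sqrt{\frac2D}\,\big[\cos(\bw_1^Tx+b_1),\ldots,\cos(\bw_D^Tx+b_D)\big].
\end{align}
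For $r\in\{1,2\}$, let $x_{r1},\ldots,x_{rn}$ be i.i.d.\ samples from the occupancy measure $\rho_r$ of a policy $\pi_r$. The features are drawn independently of all the samples. The embedding of $\pi_r$ is $\phi_r=\frac1n\sum_i\phi(x_{ri})$.

\begin{theorem}[MMD Approximation]
\label{thm:1}
For any two policies, all $n,D\geqslant1$ and every $\varepsilon>0$,
\begin{align}
\Pr\left[\big|\|\phi_1-\phi_2\|-\MMD(\rho_1,\rho_2)\big|\geqslant\frac34\varepsilon\right]
\leqslant 2e^{-n\varepsilon^2/1536}+2e^{-D\varepsilon^2/128}.
\label{eq:main}
\end{align}
In particular, with $c=1/1536$, this probability is at most
\begin{align}
2e^{-nc\varepsilon^2}+\frac{32}{\varepsilon^2}\exp\left(\frac{-D\varepsilon^2}{64(d+2)}\right)+6e^{-n\varepsilon^2/8}.
\label{eq:original}
\end{align}
\end{theorem}

Appendix~\ref{app:proof} contains the proof. Eq.~\ref{eq:original} is the bound in Theorem~1 of \citet{autoqd}, with absolute values supplied for its two unspecified constants. Eq.~\ref{eq:main} shows in addition that neither $n$ nor $D$ has to grow with $d$ to maintain a given additive accuracy. No support or moment condition is placed on $\rho_1,\rho_2$, and the two samples may depend on each other, as they do when rollouts share random seeds.

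\subsection{Embeddings from trajectories}
The implementation of AutoQD uses whole rollouts. Given $n$ independent rollouts $(x_{ri,t})_{t=0}^T$ of $\pi_r$, again independent of the features, it computes
\begin{align}
\psi_r=\frac1n\sum_{i=1}^n(1-\gamma)\sum_{t=0}^T\gamma^t\phi(x_{ri,t}).
\label{eq:psi}
\end{align}
Our proof needs only that each sample contributes a bounded, unbiased estimate of each feature mean. An infinite discounted rollout does this too, so Eq.~\ref{eq:main} carries over up to a truncation error (Appendix~\ref{app:traj}).

\section{Related work}
\label{sec:related}

\paragraph{The original proof.}
The only earlier argument for the theorem that we know is in Appendix~A of \citet{autoqd}. Write $a=\|\phi_1-\phi_2\|$ and $m=\MMD(\rho_1,\rho_2)$. That argument bounds the probability of $\{|a^2-m^2|\geqslant3\varepsilon\}$ and concludes from $|a^2-m^2|\leqslant4|a-m|$. However, this inequality would place that event inside $\{|a-m|\geqslant3\varepsilon/4\}$, whereas the opposite inclusion is needed. The opposite inclusion fails, for example, when $m=0$ and $a=\varepsilon\leqslant1$. The uniform bound of \citet{rahimi} also requires a compact domain, whose diameter enters its constant. Our proof uses neither step and confirms that the statement is correct.

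\paragraph{Random features for MMD.}
The closest result is that of \citet[Sec.~3.3]{sutherland}, who observed that comparing one fixed pair of samples does not require uniform kernel approximation. They obtain a dimension-free tail bound for the squared MMD from McDiarmid's inequality. Converting it through $|a-m|^2\leqslant|a^2-m^2|$ gives an exponent of order $D\varepsilon^4$, while the theorem requires $D\varepsilon^2$. The separation of a population embedding from its sampling noise, with which our proof begins, is standard in compressive learning \citep{gribonval}.

\paragraph{Sampling error of mean embeddings.}
This error is usually controlled by bounding its expected norm and applying McDiarmid's inequality \citep{gretton,kohout}, or by the vector martingale inequality of \citet{pinelis}. One could also reach a bound of the form of Eq.~\ref{eq:main} by combining either tool with Bernstein's inequality for the features. That route needs two different concentration theorems and a conversion from squared to unsquared error. Here one scalar estimate handles both sources of error, and its proof is included.

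\paragraph{Square-root concentration.}
The scalar ingredients are classical. Lemma~\ref{lem:1}(a) is due to \citet{okamoto} for binomial variables, with a better constant in the upper tail. We prove it by the exponential method of \citet{chernoff}, using the convexity step of \citet{hoeffding} for bounded variables. Integrating a tail bound into an exponential moment, and averaging such moments by convexity, are standard techniques for sub-Gaussian variables \citep[Ch.~2]{vershynin}. Our contribution is the reduction of the whole theorem to this one inequality.

\section{Conclusion}
The MMD guarantee behind AutoQD follows from one scalar tail bound used twice. The proof needs no covering argument, no auxiliary samples, and no bounded-differences or vector concentration theorem.

\paragraph{Limitations.}
We chose the constants for brevity, and the bound is vacuous at the values $n=5$ and $D=100$ used in the AutoQD experiments. Like the original, the theorem concerns policies fixed before the features are drawn.

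\paragraph{Future work.}
A union bound extends the theorem to any fixed finite set of policies. The archive of AutoQD, however, is selected using the features themselves, so a guarantee for it would have to account for this dependence.

\begin{thebibliography}{11}
\bibitem[Chernoff(1952)]{chernoff}
H.~Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. \emph{Annals of Mathematical Statistics}, 23:493--507, 1952.

\bibitem[Gretton et~al.(2012)]{gretton}
A.~Gretton, K.~M. Borgwardt, M.~J. Rasch, B.~Sch\"olkopf, and A.~Smola. A kernel two-sample test. \emph{Journal of Machine Learning Research}, 13:723--773, 2012.

\bibitem[Gribonval et~al.(2017)]{gribonval}
R.~Gribonval, G.~Blanchard, N.~Keriven, and Y.~Traonmilin. Compressive statistical learning with random feature moments. arXiv:1706.07180, 2017.

\bibitem[Hedayatian and Nikolaidis(2025)]{autoqd}
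S.~Hedayatian and S.~Nikolaidis. AutoQD: Automatic discovery of diverse behaviors with quality-diversity optimization. arXiv:2506.05634, 2025.

\bibitem[Hoeffding(1963)]{hoeffding}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Kohout(2026)]{kohout}
J.~Kohout. A fixed-landmark approximation of the maximum mean discrepancy: guarantees and position among MMD estimators. arXiv:2612.22417, 2026.

\bibitem[Okamoto(1959)]{okamoto}
M.~Okamoto. Some inequalities relating to the partial sum of binomial probabilities. \emph{Annals of the Institute of Statistical Mathematics}, 10:29--35, 1959.

\bibitem[Pinelis(1994)]{pinelis}
I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Annals of Probability}, 22:1679--1706, 1994.

\bibitem[Rahimi and Recht(2007)]{rahimi}
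A.~Rahimi and B.~Recht. Random features for large-scale kernel machines. In \emph{Advances in Neural Information Processing Systems}, 2007.

\bibitem[Sutherland and Schneider(2015)]{sutherland}
D.~J. Sutherland and J.~Schneider. On the error of random Fourier features. In \emph{Uncertainty in Artificial Intelligence}, 2015. arXiv:1506.02785.

\bibitem[Vershynin(2018)]{vershynin}
R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}

\appendix
\section{Proof of Theorem \ref{thm:1}}
\label{app:proof}
We first rescale the features to $[0,1]$. For $r\in\{1,2\}$ and $1\leqslant j\leqslant D$, put
\[
h_j(x)=\frac{1+\cos(\bw_j^Tx+b_j)}2,\qquad
Y_{rj}=\frac1n\sum_{i=1}^nh_j(x_{ri}),\qquad
p_{rj}=\int h_j\,d\rho_r.
\]
The $j$-th coordinate of $\phi_1-\phi_2$ is $\sqrt{8/D}\,(Y_{1j}-Y_{2j})$. Write $\phi_1-\phi_2=v+\Delta$, where $v_j=\sqrt{8/D}\,(p_{1j}-p_{2j})$ and $\Delta$ is the sampling noise. With $m=\MMD(\rho_1,\rho_2)$, we will show that
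\begin{enumerate}
\item $\|v\|$ is close to $m$, by averaging over the features;
\item $\|\Delta\|$ is small, by averaging over the samples.
\end{enumerate}
Both steps use the following lemma.

\begin{lemma}
\label{lem:1}
Let $Y$ be the average of $N$ i.i.d.\ random variables with values in $[0,1]$ and mean $p$. Then, for every $\eta>0$,
\[
\textup{(a)}\quad\Pr\big[|\sqrt Y-\sqrt p|>\eta\big]\leqslant2e^{-N\eta^2},
\qquad\text{and consequently}\qquad
\textup{(b)}\quad\E\,e^{N(Y-p)^2/12}\leqslant2.
\]
\end{lemma}

\begin{proof}
Assume $p>0$, since otherwise $Y=0$ almost surely. For $u>0$, convexity gives $u^y\leqslant1+(u-1)y$ on $[0,1]$, so
\[
\E\,u^{NY}\leqslant\big(1+(u-1)p\big)^N\leqslant e^{Np(u-1)}.
\]
The upper tail in (a) is the event $Y>u^2p$ with $u=1+\eta/\sqrt p$. The lower tail is empty if $\eta\geqslant\sqrt p$, and otherwise is the event $Y<u^2p$ with $u=1-\eta/\sqrt p$. In either case the event implies $u^{NY}>u^{Nu^2p}$. By Markov's inequality and $\log u\geqslant1-1/u$, its probability is at most
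\[
e^{Np(u-1-u^2\log u)}\leqslant e^{-Np(u-1)^2}=e^{-N\eta^2}.
\]
This proves (a). For (b), let $Z=e^{N(Y-p)^2/12}$. Since $|Y-p|\leqslant2|\sqrt Y-\sqrt p|$, part (a) with $N\eta^2=3\log z$ gives $\Pr[Z>z]\leqslant2z^{-3}$ for $z>1$. Hence $\E Z\leqslant1+\int_1^\infty2z^{-3}\,dz=2$.
\end{proof}

\paragraph{Step 1: Features.}
The $D$ variables $(p_{1j}-p_{2j})^2$ are i.i.d.\ and lie in $[0,1]$. Their average is $\|v\|^2/8$, and their mean is $m^2/8$ by Eq.~\ref{eq:spectral}. Lemma~\ref{lem:1}(a) with $\eta=\varepsilon/(4\sqrt8)$ gives
\begin{align}
\Pr\big[\,\big|\|v\|-m\big|>\varepsilon/4\,\big]\leqslant2e^{-D\varepsilon^2/128}.
\label{eq:features}
\end{align}

\paragraph{Step 2: Samples.}
Conditionally on the features, each $Y_{rj}$ is an average of $n$ i.i.d.\ variables in $[0,1]$ with mean $p_{rj}$, so Lemma~\ref{lem:1}(b) applies to it. From $(\alpha-\beta)^2\leqslant2\alpha^2+2\beta^2$ we have $\|\Delta\|^2\leqslant\frac{32}{2D}\sum_{r,j}(Y_{rj}-p_{rj})^2$. The $2D$ terms of this sum may be dependent, but convexity of the exponential still gives
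\[
\E\,e^{n\|\Delta\|^2/384}\leqslant\frac1{2D}\sum_{r,j}\E\,e^{n(Y_{rj}-p_{rj})^2/12}\leqslant2.
\]
By Markov's inequality,
\begin{align}
\Pr\big[\,\|\Delta\|\geqslant\varepsilon/2\,\big]\leqslant2e^{-n\varepsilon^2/1536}.
\label{eq:samples}
\end{align}

Outside the events in Eqs.~\ref{eq:features} and~\ref{eq:samples}, the triangle inequality gives
\[
\big|\|\phi_1-\phi_2\|-m\big|\leqslant\big|\|v\|-m\big|+\|\Delta\|<\tfrac34\varepsilon,
\]
which proves Eq.~\ref{eq:main}. For $\varepsilon\leqslant4$, Eq.~\ref{eq:original} follows because $2\leqslant32/\varepsilon^2$ and $128\leqslant64(d+2)$. For $\varepsilon>4$ the probability is zero, because $\|\phi_1-\phi_2\|$ and $m$ both lie in $[0,\sqrt8]$ and $\sqrt8<3$. \qed

\section{Extension to trajectory embeddings}
\label{app:traj}
\citet[Appendix~B]{autoqd} compare $\psi_r$ with $\phi_r$ using Pinelis's inequality. We keep their estimate of the truncation error, but apply the proof above to $\psi_r$ directly.

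\begin{corollary}
For the embeddings in Eq.~\ref{eq:psi}, with $0\leqslant T\leqslant\infty$ and $\gamma^\infty=0$, and for every $\varepsilon>0$,
\[
\Pr\left[\big|\|\psi_1-\psi_2\|-\MMD(\rho_1,\rho_2)\big|\geqslant\frac34\varepsilon+2\sqrt2\,\gamma^{T+1}\right]
\leqslant2e^{-n\varepsilon^2/1536}+2e^{-D\varepsilon^2/128}.
\]
\end{corollary}

\begin{proof}
For $T=\infty$, replace $h_j(x_{ri})$ in the definition of $Y_{rj}$ by $(1-\gamma)\sum_{t\geqslant0}\gamma^th_j(x_{ri,t})$. Conditionally on the features, these variables are i.i.d.\ in $i$, lie in $[0,1]$, and have mean $p_{rj}$ by Eq.~\ref{eq:occupancy}. The $j$-th coordinate of $\psi_1-\psi_2$ is $\sqrt{8/D}\,(Y_{1j}-Y_{2j})$, so Appendix~\ref{app:proof} applies unchanged.

For finite $T$, regard each rollout as the beginning of an infinite one. Since $\|\phi(x)\|\leqslant\sqrt2$, dropping the terms with $t>T$ moves each of the two embeddings by at most $\sqrt2\,\gamma^{T+1}$.
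\end{proof}

\end{document}
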